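**The Exact Bayes Risk of Sparse Covariance Matrix Estimation with Non-Gaussian Data – The best combination of eigenvalue regularization and entrywise shrinkage, and the proofs of Theorem 1 and Theorem 2.**

Claude

*Autonomous unpublished manuscript*

# 1 Optimal Risks

We study the smallest risk with which a large sparse covariance matrix can be estimated when the sample size $n$ is proportional to the dimension $p$ and the data have non-Gaussian independent components.

The question comes from the supplement to Lam (2016). There, the data-splitting estimator NERCOME and the nonlinear shrinkage of Ledoit and Wolf (2012) are measured against an ideal estimator that keeps the sample eigenvectors. Two experiments draw a random matrix with 20% non-zero entries, one with Gaussian and one with $t_5$ components. Thresholding beats the ideal estimator when $n/p$ is large, and loses badly when $n$ is close to $p$. Hence neither can serve as the benchmark.

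We show that sparsity and non-Gaussianity each amount to one Gaussian side observation, whose strength is given by a scalar recursion. The resulting formula is the best risk of any finite combination of spectral and entrywise operations (Theorem 1). In two families of models, it is the Bayes risk over all estimators (Theorem 2).

The published results that we know cover the two approaches separately. Ledoit and Péché (2011) give the optimal shrinkage of sample eigenvalues, which uses neither sparsity nor the shape of the distribution. Bickel and Levina (2008) and Cai and Zhou (2012) give rates for thresholding when each row has few non-zero entries. In our problem, the data matrix is a product of two unknown matrices of rank proportional to $p$, neither of them rotation invariant. For the difficulties of such problems and related predictions, see Semerjian (2024) and Barbier et al. (2025).

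Let $\mathbf J$ be the symmetric $p\times p$ matrix with zero diagonal and $J_{ij}=\xi_{ij}/\sqrt p$ for $i<j$, and let $\mathbf Z=(z_{ik})$ be $p\times n$. We observe
$$\mathbf Y=\mathbf\Sigma^{1/2}\mathbf Z,\qquad \mathbf\Sigma=g(\mathbf J),$$
and estimate $F(\mathbf J)$. The choices $F=g$ and $F=1/g$ give the covariance and precision matrices. Write $\|\mathbf M\|$ for the operator norm and $\|\mathbf M\|_E^2=p^{-1}E\|\mathbf M\|_F^2$. The risk of $\widehat{\mathbf F}$ is $\|\widehat{\mathbf F}-F(\mathbf J)\|_E^2$. Our assumptions are the following.

(A1) The $\xi_{ij}\sim\pi$ and $z_{ik}\sim\rho$ are independent, with mean 0, variance 1 and finite fourth moments. Also $n/p\to\alpha\in(0,\infty)$.

(A2) The functions $g>0$ and $F$ are smooth and constant near $\pm\infty$, and $g$ is strictly monotone on $[-2,2]$.

(A3) The law $\rho$ has density $e^{-V}$, where $V$ is even and has a bounded continuous second derivative. We write $I_\rho=EV''(z)$ for its Fisher information.

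Since $\|\mathbf J\|\to2$ in probability (Bai and Silverstein, 2010), only the values of $g$ and $F$ near $[-2,2]$ matter, and formulas for them are meant there. Theorem 2 concerns two profiles.

(I) $\mathbf\Sigma=g_0(\beta\mathbf J)$, where $g_0$ is smooth near 0, $g_0(0)=1$ and $g_0'(0)\ne0$. The law $\pi$ is arbitrary, and $\inf V''>-1$.

(II) $\mathbf\Sigma^{-1/2}=\mathbf I+\beta\mathbf J$, and $\pi$ and $\rho$ are log-concave.

Profile (I) contains versions of both of Lam's experiments. Take $g_0(x)=1+x$ or $(1+x)^2$, let $\pi(\{0\})=0.8$, and let $\rho$ be Gaussian or standardized $t_5$. For the latter, $\inf V''=-1/4$.

**The formula.** A GOE matrix is a symmetric matrix with density proportional to $\exp(-p\operatorname{tr}\mathbf W^2/4)$. Consider the model in which $\mathbf J$ is GOE, $\mathbf Z$ is standard Gaussian, and we see $\mathbf Y$ together with
$$\mathbf R=\gamma\mathbf J+\sqrt\gamma\,\mathbf W,\qquad \mathbf Q=\delta\mathbf Z+\sqrt\delta\,\widetilde{\mathbf W},$$
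where $(\mathbf W,\widetilde{\mathbf W})$ is an independent copy of $(\mathbf J,\mathbf Z)$. Define
$$m_F(\gamma,\delta)=\inf_P\lim_p\|F(\mathbf J)-P\|_E^2,\qquad m_Z(\gamma,\delta)=\alpha^{-1}\inf_P\lim_p\|\mathbf Z/\sqrt p-P\|_E^2. \tag{S.1}$$
Here $P$ runs over matrix polynomials of the right shape in $\mathbf R$, $\mathbf Y/\sqrt p$, $\mathbf Q/\sqrt p$ and their transposes. Write $m_J$ for $m_F$ when $F(x)=x$.

These are least squares problems whose coefficients are moments of free semicircular variables, and they involve neither $\pi$ nor $\rho$. The value $m_g(0,0)$ is the limiting risk of the best function of the sample covariance matrix. This is the Ledoit–Péché benchmark at which nonlinear shrinkage and NERCOME aim.

Let $e_\pi(s)$ be the minimum mean squared error for estimating $\xi\sim\pi$ from $s\xi+\sqrt s\,N$, with $N$ standard normal, and define $e_\rho$ likewise. Starting from $\gamma_0=\delta_0=0$, put
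$$\begin{aligned}
s_k&=\frac1{m_J(\gamma_k,\delta_k)}-1-\gamma_k,&\qquad \gamma_{k+1}&=\frac1{e_\pi(s_k)}-1-s_k,\\
s_k'&=\frac1{m_Z(\gamma_k,\delta_k)}-1-\delta_k,& \delta_{k+1}&=\frac1{e_\rho(s_k')}-1-s_k'.
\end{aligned}\tag{S.2}$$
Should $m_J$ vanish, we set $\gamma_{k+1}=\infty$, meaning $\mathbf R=\mathbf J$, and similarly for $m_Z$. Our formula is
$$\mathcal R_F=\lim_{k\to\infty}m_F(\gamma_k,\delta_k).$$

**The estimators.** Regard all matrices as blocks of $(p+n)\times(p+n)$ matrices. A *program* starts from the two identity blocks, $\mathbf Y/\sqrt p$ and auxiliary independent $p\times p$ GOE matrices. It applies a fixed finite sequence of the following operations.

(O1) Take linear combinations or transposes.

(O2) Form $f(\mathbf M)\mathbf M'$, where $\mathbf M$ is symmetric and $f$ is bounded and Lipschitz.

(O3) In one block, form the off-diagonal entries $p^{-1/2}f(\sqrt pM^1_{ij},\ldots,\sqrt pM^k_{ij})$ with $f$ Lipschitz, and subtract their average. Set all other entries to 0.

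Programs include Lipschitz eigenvalue shrinkage, soft and SCAD thresholding up to centring, and any fixed number of alternations between them.

**Theorem 1** *Under (A1) and (A2), the sequences $\gamma_k$ and $\delta_k$ are nondecreasing and $\mathcal R_F$ exists. Every program has a limiting risk, and the infimum of these limits is $\mathcal R_F$. If $\pi$ and $\rho$ are both Gaussian, then $\mathcal R_F=m_F(0,0)$. Otherwise $\mathcal R_F<m_F(0,0)$ for every $F$ that is strictly monotone on $[-2,2]$.*

**Theorem 2** *Assume (A1) to (A3). Under profile (I), let $0<\beta\le\beta_0$, where $\beta_0>0$ depends only on $g_0,\pi,\rho$. Under profile (II), let $0<\beta<1/2$. Then for every $\alpha\in(0,\infty)$,*
$$\lim_{p\to\infty}\ \inf_{\widehat{\mathbf F}}\ \|\widehat{\mathbf F}(\mathbf Y)-F(\mathbf J)\|_E^2=\mathcal R_F,$$
*where the infimum is over all measurable estimators.*

Thus the Bayes risk is reached, to any accuracy, by a number of matrix operations that does not grow with $p$. The proof identifies the estimator. Start from $\mathbf R_0=\mathbf 0$ and $\mathbf Q_0=\mathbf 0$. Let $\widehat{\mathbf J},\widehat{\mathbf Z}$ be the least squares fits in (S.1), evaluated at $(\mathbf Y,\mathbf R_k,\mathbf Q_k)$, and put
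$$\mathbf U=\widehat{\mathbf J}/m_J-\mathbf R_k,\qquad \mathbf U'=\widehat{\mathbf Z}/m_Z-\mathbf Q_k.$$
Apply the scalar posterior means to the entries of $\sqrt p\,\mathbf U$ and $\mathbf U'$, obtaining $\sqrt p\,\widetilde{\mathbf J}$ and $\widetilde{\mathbf Z}$. Then set
$$\mathbf R_{k+1}=\widetilde{\mathbf J}/e_\pi(s_k)-\mathbf U,\qquad \mathbf Q_{k+1}=\widetilde{\mathbf Z}/e_\rho(s_k')-\mathbf U'.$$

Under Theorem 2, a nearly optimal estimator is close to the posterior mean in $\|\cdot\|_E$. The Bayes rules for the inverse Stein's loss and Stein's loss are $E(\mathbf\Sigma|\mathbf Y)$ and $E(\mathbf\Sigma^{-1}|\mathbf Y)^{-1}$. After clipping eigenvalues, the same estimators are therefore asymptotically optimal for these losses too.

Profile (II) covers the whole range in which $\mathbf I+\beta\mathbf J$ is uniformly positive definite. Under profile (I), $\beta_0$ does not depend on $\alpha$, so all signal strengths $\alpha\beta^2$ are covered.

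For $\mathbf\Sigma=\mathbf I+\beta\mathbf J$, the proof gives $\mathcal R_g=\beta^2e_\pi(s)$, where
$$1+s=\Big(1+\alpha\beta^2\,\frac{1+I_\rho}2\Big)(1+O(\beta)),\qquad\text{while}\qquad m_g(0,0)=\frac{\beta^2(1+O(\beta))}{1+\alpha\beta^2}.$$
Take $\pi=0.8\,\delta_{\{0\}}+0.2N(0,5)$ and $t_5$ data. Then $I_\rho=5/4$, and $se_\pi(s)\to0.2$ as $s\to\infty$ (Wu and Verdú, 2011). For small $\beta$ and large $\alpha\beta^2$, the Bayes risk is about $8/45$ of the risk of optimal eigenvalue shrinkage.

We do not compute $\beta_0$, and we take $g,\pi,\rho$ as known. Outside the cases of Theorem 2, we prove only that $\mathcal R_F$ bounds the Bayes risk from above.

Several ideas come from elsewhere. The iteration follows the pattern of orthogonal and vector approximate message passing (Ma and Ping, 2017; Rangan et al., 2019). Optimality among iterative methods was developed for vector signals by Celentano et al. (2020) and Dudeja et al. (2024). Our diagrams are the graph matrices of Ahn et al. (2016), used in the spirit of Jones and Pesenti (2024). Pennington and Worah (2017) and Speicher and Wendel (2024) show that one entrywise step acts like added Gaussian noise, and Chen and El Alaoui (2026) give a free-probabilistic state evolution in another setting.

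For Theorem 2, we use the area argument of Montanari and Tse (2006) and Deshpande and Montanari (2014), with a potential of the form proposed by Reeves (2017). Our use of Langevin dynamics for convex matrix models follows Guionnet and Shlyakhtenko (2009).

# 2 Proofs of the theorems

Lemma S.1 collects published results. Part (i) is from Guo et al. (2005) and Payaró and Palomar (2009), part (ii) is in Bakry et al. (2014), and part (iii) is Theorem 1 of Dalalyan and Karagulyan (2019). Three further lemmas lead to Theorem 1.

**Lemma S.1** *(i) Let a random vector $\mathbf x$ with finite fourth moment be observed through data $\mathcal D$ and $\gamma\mathbf x+\sqrt\gamma\,\mathbf n$, with $\mathbf n$ independent standard normal. Let $\mathbf C$ be its posterior covariance. The mutual information has derivative $\frac12E\operatorname{tr}\mathbf C$ in $\gamma$, and $\partial_\gamma E(\operatorname{tr}\mathbf C|\mathcal D)=-E(\operatorname{tr}\mathbf C^2|\mathcal D)$.*

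*(ii) Let $\mu\propto e^{-U}$ on a convex set in $\mathbb R^d$, with $\nabla^2U\ge c>0$. Then $\operatorname{Var}_\mu f\le c^{-1}E_\mu|\nabla f|^2$. For $\nu\propto e^{-U'}$ on the same set,*
$$W_2^2(\nu,\mu)\le 2c^{-1}\mathrm{KL}(\nu|\mu)\le c^{-2}\sup|\nabla U-\nabla U'|^2.$$
*The first inequality holds for every probability measure $\nu$.*

*(iii) Suppose $c\le\nabla^2U\le C$ on $\mathbb R^d$ and $\eta\le2/(c+C)$. The laws $\nu_k$ of $\mathbf x_{k+1}=\mathbf x_k-\eta\nabla U(\mathbf x_k)+\sqrt{2\eta}\,\mathbf n_k$ satisfy*
$$W_2(\nu_k,\mu)\le(1-c\eta)^kW_2(\nu_0,\mu)+1.65(C/c)\sqrt{\eta d}.$$

**Lemma S.2** *Fix a unit vector $v$ in a Hilbert space. Define the strength $\gamma\in[0,\infty]$ of a closed subspace $\mathcal E$ by $\operatorname{dist}^2(v,\mathcal E)=1/(1+\gamma)$.*

*(i) If $\gamma<\infty$, then $\mathcal E=\mathbb Rr\oplus\mathcal E'$, where $r=\gamma v+\sqrt\gamma w$, $w\perp v$ is a unit vector, and $\mathcal E'\perp v,r$.*

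*(ii) Let $\mathcal E\subset\mathbb Rv\oplus H_1$ and $\mathcal G\subset\mathbb Rv\oplus H_2$, with $v,H_1,H_2$ mutually orthogonal, have strengths $\gamma$ and $s$. Then the closure of $\mathcal E+\mathcal G$ has strength $\gamma+s$. If this is finite, the projection of $v$ on it is $(r+u)/(1+\gamma+s)$, where $r,u$ are the vectors from (i).*

*Proof of Lemma S.2.* Let $r$ be $1+\gamma$ times the projection of $v$ on $\mathcal E$. Then $\langle r,v\rangle=\gamma$ and $|r|^2=\gamma+\gamma^2$, which gives (i). In (ii) we have $\langle r,u\rangle=\gamma s$. Hence $v-(r+u)/(1+\gamma+s)$ is orthogonal to $r,u,\mathcal E',\mathcal G'$, and has squared norm $1/(1+\gamma+s)$. The infinite case is immediate. □

We now construct a space containing the limits of all programs. Divide the indices into finitely many types. Type 1 consists of the variables, and the others are groups of observations. Type $a$ has $(\kappa_a+o(1))p$ indices and identity block $P_a$.

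Each unordered pair of distinct indices carries an independent random element $\omega$. For two variables, it is $\xi_{ij}$ together with a sequence of independent standard normals. For a variable and an observation, it is $z_{ik}$. For two observations, it is constant. For each of these laws, fix an orthonormal basis $1,\chi_1,\chi_2,\ldots$ of bounded functions.

A *diagram* is a finite simple graph with typed vertices, edges labelled by functions $\chi_l$, and two distinct ordered terminals. Every vertex must lie on a simple path between the terminals. Isomorphic diagrams are identified.

A diagram is a *bead* if it has no cut vertex, and a *chain* otherwise. A *strand* is a diagram whose interior is nonempty and connected, with no edge between its terminals. Every diagram is uniquely a series concatenation of beads. It is also uniquely a parallel union of strands and at most one edge. Every chain is a strand.

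For a diagram $D$ with $v$ interior vertices, put
$$T_D(i,j)=p^{-v/2}\sum_\phi\prod_{e\in D}\chi_{l(e)}(\omega_{\phi(e)}).$$
The sum is over injective, type-preserving placements sending the terminals to $(i,j)$. Let $\mathbf M_D=p^{-1/2}T_D$, with zero diagonal. We also allow $D=P_a$, with $\mathbf M_D=P_a$.

Let $H$ be the Hilbert space with these objects as an orthogonal basis, and norms
$$|P_a|^2=\kappa_a,\qquad |D|^2=|\mathrm{Aut}\,D|\prod_{x\in V(D)}\kappa_{\mathrm{type}(x)},$$
where automorphisms fix the terminals. Let $\mathcal B$ and $\mathcal C$ be the closed spans of the beads and the chains. Transposition exchanges the terminals. For a bead $B$, let $\ell_BD$ be the concatenation $BD$, or 0 if the types do not match.

Write $\mathbf M\approx x$ if, for every $\epsilon>0$, some finite combination $x'$ of basis vectors has $|x-x'|<\epsilon$ and $\limsup\|\mathbf M-\mathbf M_{x'}\|_E<\epsilon$. We then call $x$ the limit of $\mathbf M$.

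**Lemma S.3** *(i) $p^{-1}E\operatorname{tr}(\mathbf M_D^{\mathrm T}\mathbf M_{D'})\to\langle D,D'\rangle$.*

*(ii) For a bead $B$, $\mathbf M_B\mathbf M_D\approx(\ell_B+\ell_{B^{\mathrm T}}^*)D$.*

*(iii) If the strand $C$ occurs $k\ge0$ times in the parallel decomposition of $D$, then at each pair of indices,*
$$T_CT_D=T_{D+C}+k\,v_C\,T_{D-C}+o_{L^2}(1),\qquad v_C=\lim ET_C^2.$$
*Here $D\pm C$ adds or removes a parallel copy, and $T_\emptyset=1$.*

*Proof of Lemma S.3.* Consider a simple graph with bounded centred functions on its edges and $v$ summed vertices, of which $u$ are isolated. Two injective placements give orthogonal products unless they use the same edges. Hence
$$\text{the sum over placements has }L^2\text{ norm }O(p^{(v+u)/2}).\tag{S.3}$$
The same observation proves (i).

In a product of two sums, group the terms by which vertices coincide, and suppose $r$ pairs are merged. On each doubled edge, write $\chi_l\chi_{l'}$ as $1_{\{l=l'\}}$ plus a bounded centred function, and expand. By (S.3), each normalized term has size $O(p^{(u-r)/2})$. Call a merged pair *absorbed* if it is summed and has become isolated. All edges at such a pair were doubled, with equal labels.

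In (iii), $r=0$ gives $T_{D+C}$. Any other term is negligible unless all merged pairs are absorbed. Since the interior of $C$ is connected, $C$ is then matched with a whole strand of $D$. Counting these matchings gives the coefficient $kv_C$.

For (ii), consider first $\sqrt p(\mathbf M_B\mathbf M_D)_{ij}$ with $i\ne j$, and let $k$ be the junction of the two diagrams. The term $r=0$ is $T_{BD}$. Call an unabsorbed merged pair an *anchor*. Then
$$u-r=1_{\{k\text{ is isolated}\}}-\#\{\text{anchors}\}.$$
If $r\ge1$, there is an anchor. Otherwise, connectedness of $B-k$ would force the fixed terminal $i$ to be absorbed.

A non-negligible term with $r\ge1$ therefore has $k$ isolated and exactly one anchor. This anchor either is $i$ or separates $i$ from $k$ in $B$. Since $B$ is a bead, it is $i$. Since $B-i$ is connected, all interior vertices of $B$ are absorbed. Thus $D=B^{\mathrm T}D'$, and these terms sum to $(|B|^2/\kappa_{\mathrm{type}(i)})T_{D'}$ up to a negligible error. This is the action of $\ell^*_{B^{\mathrm T}}$.

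For a diagonal entry, count the two outer terminals as a merged pair, which is an anchor. The same estimate then holds without the factor $\sqrt p$. Only $D=B^{\mathrm T}$ contributes, and it gives the same coefficient times $P_{\mathrm{type}(i)}$. □

The space $H$ thus has two structures.

First, identify $x\in\mathcal B$ with the bounded operator $\ell_x+\ell^*_{x^{\mathrm T}}$. These operators form a semicircular system over $\operatorname{span}(P_a)$, and $H$ is the $L^2$ space of the tracial von Neumann algebra that they generate with the $P_a$ (Shlyakhtenko, 1999). We use three standard facts, for subspaces of $\mathcal B$ that respect types and transposition:

- Joint moments depend only on inner products.
- Orthogonal subspaces are free over $\operatorname{span}(P_a)$.
- The $\mathcal B$-component of a polynomial in a subspace lies in that subspace.

Second, fix the types $a,a'$ of the terminals, and take independent variables $N_C\sim N(0,v_C)$, one for each strand, independent of $\omega$. Send $D$ to the product of the label of its terminal edge, if any, and the Wick powers of the $N_C$ given by its strands. Up to the factor $\kappa_a\kappa_{a'}$ in the squared norm, this identifies that part of $H$ with the centred $L^2$ functions of $\omega$ and the $N_C$. In particular, *the elements of $\mathcal C$ of a given type are jointly Gaussian and independent of $\omega$*.

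**Lemma S.4** *If the arguments of (O1), (O2) or (O3) have limits, so does the result. For (O2) it is $f(x)x'$, computed in the algebra. For (O3) it is $f(x^1,\ldots,x^k)-Ef(x^1,\ldots,x^k)$, computed on the probability space. Off-diagonal entries multiplied by $\sqrt p$ converge jointly in law and in second moment.*

*Proof of Lemma S.4.* The case (O1) is clear. Let $x$ be a finite symmetric combination of beads, and let $\mathbf M'\approx x'$. After complexifying, choose a finite $x''$ with $(x-\mathrm i)x''$ close to $x'$. Lemma S.3(ii) and $\|(\mathbf M_x-\mathrm i)^{-1}\|\le1$ give $(\mathbf M_x-\mathrm i)^{-1}\mathbf M'\approx(x-\mathrm i)^{-1}x'$. The same holds at $-\mathrm i$. By the Stone–Weierstrass theorem, $f(\mathbf M_x)\mathbf M'\approx f(x)x'$ for all $f\in C_0(\mathbb R)$.

Take $f$ equal to the identity on the spectrum of $x$. It follows that every polynomial $y$ in beads has representatives $\mathbf T$, uniformly bounded in operator norm, with $\mathbf T\mathbf M'\approx yx'$ whenever $\mathbf M'\approx x'$.

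These polynomials are dense in $H$, and Lipschitz spectral functions are Lipschitz in the Frobenius and $L^2$ norms. Polynomial approximation therefore gives $f(\mathbf M)\approx f(x)$ for any symmetric $\mathbf M\approx x$. For $f(\mathbf M)\mathbf M'$, approximate $\mathbf M'$ by such a $\mathbf T$, and use the boundedness of $f$ and $f(\mathbf M)\mathbf T=(\mathbf T^{\mathrm T}f(\mathbf M))^{\mathrm T}$.

For (O3), repeat the argument with entrywise multiplication. Polynomials form a core for multiplication by a Gaussian variable. By Lemma S.3(iii), multiplication by $f(T_C)$ therefore represents multiplication by $f(N_C)$, for $f\in C_0(\mathbb R)$. Bounded functions of $\omega$ are handled by expanding in the $\chi_l$. The algebra generated by these bounded variables is dense in $L^2$, so polynomial approximation and the Lipschitz property finish the argument. Finally, by (S.3) the average entry of $T_D$ tends to 0 for $D\neq\emptyset$. Hence centring removes exactly the constant term. □

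*Proof of Theorem 1.* Let $j,z\in\mathcal B$ be the limits of $\mathbf J$ and $\mathbf Z/\sqrt p$. Then $\mathbf Y/\sqrt p\approx y=g(j)^{1/2}z$. By Lemma S.4, every program has a limit, and hence a limiting risk. Let $\mathcal O$ be the closure of the set of these limits. We must compute $\operatorname{dist}^2(F(j),\mathcal O)$.

Let $\mathcal W\subset\mathcal B$ be the closed span of the limits of the auxiliary GOE matrices. Put
$$\Gamma=\mathcal W\oplus\mathcal C,\qquad\mathcal B^\circ=\mathcal B\ominus\mathcal W,\qquad\mathcal S=\operatorname{span}(j,z,z^{\mathrm T}).$$
In each type, $\Gamma$ is a Gaussian space independent of $\mathcal S$. Starting from $\mathcal E_0=\{0\}$, define the following spaces:

- $\mathcal N_k$ is the closure of the polynomials in the $P_a$, $y$, $y^{\mathrm T}$, $\mathcal W$ and $\mathcal E_k$.
- $\mathcal G_k=\mathcal N_k\cap(\mathcal S\oplus\Gamma)$.
- $\mathcal L_k$ consists, in each type, of the centred $L^2$ functions of the random variables in $\mathcal G_k$.
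- $\mathcal E_{k+1}=\mathcal L_k\cap\mathcal B^\circ$.

They are closed, respect types and transposition, and increase with $k$ by induction. We claim that
$$\mathcal N_k=\operatorname{span}(P_a)\oplus(\mathcal E_k+\mathcal G_k),\qquad\mathcal L_k=\mathcal G_k+\mathcal E_{k+1}.\tag{S.4}$$

The $\mathcal B$-component of an element of $\mathcal N_k$ lies in $\mathcal S+\mathcal W+\mathcal E_k$. Subtracting an element of $\mathcal E_k$ proves the first identity.

For the second, let $\Gamma_k$ be the projection of $\mathcal G_k$ on $\Gamma$. It is closed because $\mathcal S$ is finite dimensional. An element of $\Gamma\ominus\Gamma_k$ is independent of $\mathcal G_k$, and hence orthogonal to $\mathcal L_k$. So the $\Gamma$-component of any element of $\mathcal L_k$ can be removed by subtracting an element of $\mathcal G_k$. This proves (S.4).

Consequently $\mathcal N_k\subset\operatorname{span}(P_a)\oplus\mathcal L_k\subset\mathcal N_{k+1}$. The space $\mathcal N_k$ is closed under (O1) and (O2), and $\mathcal L_k$ is closed under (O3). Hence the limit of every program lies in some $\mathcal N_k$.

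Conversely, the three operations are continuous on $H$, and Lipschitz functions of finitely many elements of $\mathcal G_k$ are dense in $\mathcal L_k$. By induction, all these spaces lie in $\mathcal O$. Thus $\mathcal O$ is the closure of $\bigcup_k\mathcal N_k$.

Suppose that $\mathcal E_k$ has strengths $\gamma_k$ for $j$ and $\delta_k$ for $z/\sqrt\alpha$. By Lemma S.2(i), $\mathcal E_k=\operatorname{span}(r,q,q^{\mathrm T})\oplus\mathcal E'$. Here $r$ is symmetric, $(j,z,r,q)$ has the inner products of the Gaussian model in (S.1), and $\mathcal E'\oplus\mathcal W$ is orthogonal to these four vectors.

By freeness, projection on the algebra of $(j,z,r,q)$ sends polynomials in $(y,r,q,\mathcal E',\mathcal W)$ to polynomials in $(y,r,q)$, with transposes understood. Therefore
$$\operatorname{dist}^2(F(j),\mathcal N_k)=m_F(\gamma_k,\delta_k),\qquad\operatorname{dist}^2(z,\mathcal N_k)=\alpha\,m_Z(\gamma_k,\delta_k).$$

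By (S.4) and Lemma S.2(ii), $\mathcal G_k$ has strength $s_k$ for $j$. Its elements of type $(1,1)$ are then generated by $s_k\xi+\sqrt{s_k}N$ and Gaussian variables independent of $(\xi,N)$. So $\operatorname{dist}^2(j,\mathcal L_k)=e_\pi(s_k)$. A second use of Lemma S.2(ii) shows that $\mathcal E_{k+1}$ has strength $\gamma_{k+1}$. If $m_J=0$, then $j$ lies in $\mathcal G_k$ and in $\mathcal E_{k+1}$, in agreement with our convention.

The argument for $z$ is identical. This proves the formula, and the projection in Lemma S.2(ii) gives the iteration described in Section 1.

It remains to compare $\mathcal R_F$ with $m_F(0,0)$. Put $f=g^{1/2}$, $\zeta=zz^{\mathrm T}-\alpha P_1$ and $S=yy^{\mathrm T}$. Since $\zeta$ is centred and free from $j$, the map $f_1\otimes f_2\mapsto f_1(j)\zeta f_2(j)$ is a non-zero multiple of an isometry on $L^2$ of two independent semicircular variables $t,t'$. Under this map,
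$$[S,F(j)]\ \leftrightarrow\ f(t)f(t')\{F(t')-F(t)\},\qquad zy^{\mathrm T}-yz^{\mathrm T}\ \leftrightarrow\ f(t')-f(t).\tag{S.5}$$

Let $d$ be the residual of $F(j)$ after projection on the functions of $S$. Then $\langle d,[S,x]\rangle=\langle[S,F(j)],x\rangle$. If $\gamma>0$, take $x=[S,r]$. If $\delta>0$, take $x=qy^{\mathrm T}-yq^{\mathrm T}$. The noise in $r$ or $q$ contributes nothing, so by (S.5) and strict monotonicity the inner product is non-zero. Hence $m_F(\gamma,\delta)<m_F(0,0)$ whenever $(\gamma,\delta)\ne(0,0)$.

We have $s_0,s_0'>0$, because $\langle j,S\rangle\ne0$ and $\langle z,y\rangle>0$. They are finite, because (S.5) shows that neither $j$ nor $zy^{\mathrm T}$ is a function of $S$.

For $s>0$, equality in $e_\pi(s)\le1/(1+s)$ means that the posterior mean is linear. By Tweedie's formula, this happens exactly when $\pi$ is Gaussian. The same holds for $\rho$. Thus $(\gamma_1,\delta_1)=(0,0)$ exactly when both laws are Gaussian, and the theorem follows. □

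Four more lemmas are needed for Theorem 2. Call a program *restricted* if it uses (O3) only on blocks indexed by variables and observations.

**Lemma S.5** *Run a restricted program on the limit of $\mathbf Z/\sqrt p$ and on orthonormal symmetric elements $x_1,\ldots,x_l\in\mathcal B$ of type $(1,1)$. The inner products of the outputs, and the joint entry laws of their variable–observation blocks, depend neither on the choice of the $x_i$ nor on $\pi$. The $\mathcal B$-component of an output of type $(1,1)$ lies in $\operatorname{span}(x_i)$.*

*Proof of Lemma S.5.* We use induction on the number of entrywise steps. We maintain a finite list of variable–observation elements of $\mathcal B$, starting with the blocks of $z$, with three properties:

- All outputs so far lie in the $L^2$ space of the algebra generated by the list and the $x_i$.
- Each listed element is a function of $z$ and of the $\mathcal C$-components of earlier outputs.
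- These functions, the inner products of the list, and the expressions of the outputs in the generators do not depend on the choice of the $x_i$.

Operations (O1) and (O2) preserve these properties, since moments depend only on inner products. A variable–observation output is a linear combination of listed elements plus its $\mathcal C$-component. These components are Gaussian and independent of $z$, so their covariances determine the joint law of all such outputs.

A new output of (O3) is a function of $z$ and finitely many of these Gaussian components. Its own $\mathcal C$-component is its projection on their span. Append the remainder to the list. The projection and the new inner products are determined by the joint law, which closes the induction. No element of type $(1,1)$ is ever appended, and this proves the last assertion. □

From now on we assume the conditions of Theorem 2. We first choose a coordinate in which $\mathbf\Sigma^{-1/2}$ is linear.

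Under profile (I), put $b=-\beta g_0'(0)/2$ and $L=3$. For small $\beta$, there is a diffeomorphism $\psi$ of $\mathbb R$, equal to the identity outside $[-4,4]$, such that every derivative of $\psi(x)-x$ is $O(\beta)$ and
$$g(\psi(x))^{-1/2}=1+bx\quad\text{for }|x|\le L.$$
We may also assume that $g=1+O(\beta)$ everywhere. Under profile (II), take $b=\beta$, $\psi(x)=x$ and $L\in(2,1/\beta)$. Modifying $g$ away from a neighbourhood of $[-2,2]$ in this way does not affect limiting Bayes risks.

In the *auxiliary model*, $\mathbf J$ is GOE conditioned on $\mathbf X=\psi^{-1}(\mathbf J)$ lying in $\mathcal K=\{\|\mathbf X\|\le L\}$. The event $\|\mathbf X\|>L-c$ has exponentially small probability for some $c>0$. The entries of $\mathbf Z$ keep the law $\rho$, and $n/p\to\theta$. We observe $\mathbf Y$ and
$$\mathbf R=\gamma\mathbf J+\sqrt\gamma\,\mathbf W,\qquad\mathbf R'=\varepsilon F(\mathbf J)+\sqrt\varepsilon\,\mathbf W',$$
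with independent GOE noises. The pair $(\theta,\varepsilon)$ ranges over
$$\mathcal P=([0,\alpha]\times\{0\})\cup(\{\alpha\}\times[0,\varepsilon_0]),$$
where $\varepsilon_0>0$ is small and may depend on all the fixed parameters.

Put $G=F\circ\psi$. The posterior $\mu$ of $\mathbf X$ has density proportional to $1_{\mathcal K}e^{-pU/2}$, where
$$\begin{aligned}
U(\mathbf X)&=\tfrac{1+\gamma}2\operatorname{tr}\psi(\mathbf X)^2-\operatorname{tr}\mathbf R\psi(\mathbf X)+\tfrac\varepsilon2\operatorname{tr}G(\mathbf X)^2-\operatorname{tr}\mathbf R'G(\mathbf X)\\
&\quad-\tfrac2p\sum_{i\le l}\log\psi^{[1]}(x_i,x_l)+\tfrac2p\Lambda(\mathbf X),\\
\Lambda(\mathbf X)&=-n\log\det(\mathbf I+b\mathbf X)+\sum_{i,k}V\big((\mathbf Y+b\mathbf X\mathbf Y)_{ik}\big).
\end{aligned}$$
Here the $x_i$ are the eigenvalues of $\mathbf X$, and the divided differences $\psi^{[1]}$ give the Jacobian.

Call the data *regular* if
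$$\|\mathbf Y\|\le(\sup g)^{1/2}(\sqrt n+2\sqrt p),\qquad\|\mathbf R\|\le C(1+\gamma),\qquad\|\mathbf R'\|\le C_F\sqrt\varepsilon.$$
The first bound holds with probability tending to 1 (Bai and Silverstein, 2010). For suitable constants, the other two fail with exponentially small probability. Finally, put
$$\lambda=2\theta b^2(1+I_\rho),\qquad h=1+\gamma+\lambda.$$

**Lemma S.6** *(i) For regular data and large $p$, $U$ extends to all symmetric matrices with $ch\le\nabla^2U\le Ch$. Under profile (I), $c$ and $C$ depend only on $g_0$ and $\rho$. Under profile (II), also $\nabla^2U\ge1+\gamma+c\theta$.*

*(ii) For every $\epsilon>0$, a Langevin iteration with a number of steps independent of $p$ has law within $W_2$-distance $\epsilon\sqrt p$ of $\mu$, uniformly over regular data. Its output can be approximated arbitrarily well in $\|\cdot\|_E$ by restricted programs.*

*Proof of Lemma S.6.* Away from $[-L,L]$, cut off $G$ and $\log\psi^{[1]}$ smoothly. Extend $-\log(1+bx)$ so that its second derivative stays comparable to $b^2$ and equals $b^2$ outside a compact set. Under profile (I), this derivative can be kept at $b^2(1+O(\beta))$.

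For smooth compactly supported $f$, Fourier inversion and Duhamel's formula bound the Hessian of $\operatorname{tr}\mathbf Rf(\mathbf X)$ by $C\|\mathbf R\|\int s^2|\hat f(s)|\,ds$. The Hessian of $p^{-1}\operatorname{tr}e^{\mathrm is\mathbf X}\operatorname{tr}e^{\mathrm it\mathbf X}$ is bounded by $(|s|+|t|)^2$, which handles the Jacobian.

Hence the terms of $U$ other than $2\Lambda/p$ have Hessian $(1+\gamma)(1+O(\beta))+O(\sqrt\varepsilon)$. The $O(\beta)$ error is absent under profile (II).

With $\mathbf A=\mathbf I+b\mathbf X$, the Hessian of $2\Lambda/p$ on $\mathcal K$ is the quadratic form
$$\mathbf D\mapsto\frac{2b^2}p\Big[n\operatorname{tr}(\mathbf A^{-1}\mathbf D)^2+\sum_{i,k}V''((\mathbf A\mathbf Y)_{ik})(\mathbf D\mathbf Y)_{ik}^2\Big].\tag{S.6}$$
Its norm is at most $Cb^2(1+\theta)$. Under profile (II), it is at least $c\theta$. Under profile (I), $V''\ge-v$ for some $v\in[0,1)$, so it is at least
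$$2b^2\big[\theta(1-C\beta)-v(1+C\beta)(\sqrt\theta+2)^2\big]-o(1)\ge b^2(c\theta-C).$$
The same bounds hold for the extension. Taking $\beta$ small under profile (I), and then $\varepsilon_0$ small, proves (i).

For (ii), constants may depend on the fixed parameters. Let $\mu_K$ be the unconstrained measure with potential $U_K=U+\frac K2\operatorname{tr}(|\mathbf X|-L)_+^2$. Then $\mathrm{KL}(\mu|\mu_K)=-\log\mu_K(\mathcal K)$.

Integration by parts gives $E_{\mu_K}\langle\mathbf X,\nabla U_K\rangle=p+1$. Also $\|\nabla U(\mathbf 0)\|_F\le C\sqrt p$. So, with $\mu_K$-probability at least $1/2$,
$$\|\mathbf X\|_F^2\le Cp,\qquad\operatorname{tr}(|\mathbf X|-L)_+^2\le Cp/K.$$

Fix a small $\sigma>0$. Choose a smooth increasing $T:\mathbb R\to(-L,L)$ with $T(x)=(1-\sigma)x$ for $|x|\le L(1+\sigma/2)$, and $T'(x)\ge c_\sigma/(1+x^2)$. On the above event, the eigenvalues outside this interval satisfy $\sum(1+x_i^2)\le C_\sigma p/K$. Consequently
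$$\|T(\mathbf X)-\mathbf X\|_F\le(C\sigma+C_\sigma K^{-1/2})\sqrt p,\qquad\sum_{i\le l}\log T^{[1]}(x_i,x_l)\ge-(C\sigma+C_\sigma/K)p^2.$$
Changing variables by $T$ gives $\mu_K(\mathcal K)\ge\frac12\exp\{-(C\sigma+C_\sigma K^{-1/2})p^2\}$.

Choose $\sigma$ small and then $K$ large. Lemma S.1(ii) gives $W_2(\mu,\mu_K)\le\epsilon\sqrt p/2$. Now apply Lemma S.1(iii), in the coordinates $\sqrt{p/2}\,\mathbf X$, to
$$\mathbf X_{k+1}=\mathbf X_k-\eta\nabla U_K(\mathbf X_k)+\sqrt{2\eta}\,\mathbf W_k,\qquad\mathbf X_0=\mathbf 0,$$
with independent GOE matrices $\mathbf W_k$. This proves the first claim of (ii).

Clip the singular values of the data at the regularity bounds, so that each step is always Lipschitz in $\mathbf X_k$. By Duhamel's formula, the gradient consists of integrals of products of spectral functions and data matrices, normalized traces, and the entrywise term $V'(\mathbf Y+b\mathbf X_k\mathbf Y)$. Approximate the integrals by finite sums. The normalized traces converge in $L^2$ to constants, since $\operatorname{tr}\mathbf M_D=0$ for every diagram $D$.

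Finally, changing the sign of an observation leaves $\mathbf X_k$ unchanged, because $V$ is even. The entrywise term therefore has mean zero, and the centring in (O3) has no effect in the limit. □

We give the original model the observation $\mathbf R'$ as well. Write its limit as $r'=\varepsilon F(j)+\sqrt\varepsilon w'$, and include $w'$ in $\mathcal W$ when defining $\Gamma$ and $\mathcal B^\circ$. Call $r$ a *message of strength $\gamma$* if $r=\gamma j+\sqrt\gamma w$, where $w\in\mathcal B^\circ$ is a symmetric unit vector of type $(1,1)$ orthogonal to $j$.

**Lemma S.7** *In the auxiliary model, the Bayes risks for $\mathbf J$ and $F(\mathbf J)$ converge to continuous functions $\bar m_J,\bar m_F$ of $(\theta,\varepsilon,\gamma)$. Also $2p^{-2}I(\mathbf J;\mathbf Y,\mathbf R,\mathbf R')$ converges to a function $\bar I$ with*
$$\partial_\gamma\bar I=\bar m_J/2,\qquad\partial_\varepsilon\bar I=\bar m_F/2,\qquad\bar I\le\tfrac12\log(1+\gamma)+C/\gamma.\tag{S.7}$$
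*In the original model, let $r$ be a message of strength $\gamma$.*

*(i) The squared distances from $j$ and $F(j)$ to the closure of the restricted programs in $(y,r,r')$ are $\bar m_J$ and $\bar m_F$.*

*(ii) Let $\mathbf Y_1$ contain $(\theta_1+o(1))p$ observations, and let $\mathbf Y_2$ contain $(\theta_2-\theta_1+o(1))p$ further ones. If $r$ is the limit of a function of $\mathbf Y_1$ and independent noise, then*
$$\limsup2p^{-2}I(\mathbf J;\mathbf Y_2|\mathbf Y_1)\le\bar I(\theta_2,0,\gamma)-\bar I(\theta_1,0,\gamma).$$

*Proof of Lemma S.7.* Average $\psi$ or $G$ over many independent runs of the iteration in Lemma S.6. This approximates the posterior means by restricted programs. The Bayes risks therefore converge to the corresponding squared distances in the auxiliary model. By Lemma S.5, these distances are the same in the original model, which proves (i).

For continuity, couple the models at nearby parameter values through the same $\mathbf J$ and noises. On regular data, adding $\sigma p$ observations, $\sigma\le1$, changes $\nabla U$ by at most $C\sqrt{\sigma p}$ in Frobenius norm, uniformly on $\mathcal K$. Small changes of $\gamma$ and $\varepsilon$ also change it by a small multiple of $\sqrt p$. Lemma S.1(ii) then shows that the posterior means are close.

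Next let $\varepsilon=0$. Let $\mu_0$ be the auxiliary posterior at $(\mathbf Y_1,\mathbf R)$, and let $\Lambda_2$ be the negative log-likelihood of $\mathbf Y_2$. For every value of $(\mathbf Y_1,\mathbf R)$, the function $q=\int e^{-\Lambda_2}d\mu_0$ is a probability density in $\mathbf Y_2$. Moreover,
$$-\log q=\int_0^1E_{\mu_\sigma}\Lambda_2\,d\sigma,\qquad\mu_\sigma\propto e^{-\sigma\Lambda_2}\mu_0.\tag{S.8}$$

In the original model, take for $\mathbf R$ the given statistic with limit $r$, symmetrized and clipped at the regularity bound. Let $f(\mathbf Y_2|\mathbf J)$ be the true conditional density. Nonnegativity of relative entropy gives
$$I(\mathbf J;\mathbf Y_2|\mathbf Y_1)\le E\log f(\mathbf Y_2|\mathbf J)-E\log q.\tag{S.9}$$
In the auxiliary model, the right side equals $I(\mathbf J;\mathbf Y_2|\mathbf Y_1,\mathbf R)$.

We show that this right side, divided by $p^2$, has the same limit in both models. For the first term, this follows from the semicircle law.

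For the second term, the potential of $\mu_\sigma$ is a convex combination of two potentials covered by Lemma S.6(i). So the proof of Lemma S.6(ii) applies to it, with $\mathbf Y_1$ and $\mathbf Y_2$ as separate types. Clip the output to $\mathcal K$, on which $\Lambda_2$ has Lipschitz constant $O(p^{3/2})$ for regular data. Using this output in place of $\mu_\sigma$ changes the integrand of (S.8) by $O(\epsilon p^2)$.

By Lemmas S.4 and S.5, the expectation of $p^{-2}\Lambda_2$ at the output has the same limit in both models. Lemma S.5 also shows that the entrywise term stays asymptotically centred in the original model. Irregular data contribute $o(p^2)$, since $|\Lambda_2|\le C(p^2+\|\mathbf Z\|_F^2)$ on $\mathcal K$. Letting $\epsilon\to0$ and using dominated convergence in $\sigma$ proves the claim.

Taking $\theta_1=0$ shows that $\bar I$ exists at $\varepsilon=0$, and (S.9) gives (ii). Lemma S.1(i) gives existence for $\varepsilon>0$, both derivatives, and $\bar I(0,0,\gamma)=\frac12\log(1+\gamma)$.

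For the last bound in (S.7), let $\mathbf J'$ be a conditionally independent copy of $\mathbf J$ given $\mathbf R$. The divergence between the laws of $(\mathbf Y,\mathbf R')$ under $\mathbf J$ and $\mathbf J'$ is at most $Cp\|\mathbf J-\mathbf J'\|_F^2$. This holds because the score has mean zero and the expectation of (S.6) is bounded. By convexity,
$$I(\mathbf J;\mathbf Y,\mathbf R'|\mathbf R)\le Cp\,E\|\mathbf J-\mathbf J'\|_F^2\le Cp^2/\gamma.\quad\square$$

For $(\theta,\varepsilon)\in\mathcal P$ and $t\ge0$, define
$$\Phi(\gamma)=\frac1{\bar m_J(\theta,\varepsilon,\gamma)}-1-\gamma,\qquad\Psi_t(s)=\frac1{e_\pi(s+t)}-1-s.$$

**Lemma S.8** *The equations $s=\Phi(\gamma)$ and $\gamma=\Psi_t(s)$ have exactly one solution, and iteration from $\gamma=0$ converges to it. The solution is continuous and nondecreasing in $(\theta,\varepsilon,t)$. Moreover, $s$ is bounded and $\gamma\ge t$.*

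*Proof of Lemma S.8.* Work in the auxiliary model, conditionally on the regularity bound for $\mathbf Y$, which does not involve $\gamma$. Let $\mathbf x=\sqrt{p/2}\,\mathbf J$, of dimension $d=p(p+1)/2$. Let $\widetilde U$ be its posterior potential, $\mathbf H$ the Hessian of $\widetilde U$, and $\mathbf C$ its posterior covariance.

Since $\psi$ is Lipschitz, Lemmas S.1(ii) and S.6(i) give a Poincaré inequality for $\mathbf x$ with constant $C/h$. Integration by parts gives
$$\mathbf I-h\mathbf C=\operatorname{Cov}(\mathbf x,\nabla\widetilde U-h\mathbf x),$$
up to an error that is exponentially small in mean square. To see this, insert a Lipschitz cutoff that vanishes on the boundary of $\mathcal K$ and equals 1 for $\|\mathbf X\|\le L-c$. All integrands are polynomially bounded on regular data.

The Cauchy–Schwarz inequality and two uses of the Poincaré inequality now yield
$$d^{-1}E\|\mathbf C-h^{-1}\mathbf I\|_F^2\le Ch^{-4}d^{-1}E\|\mathbf H-h\mathbf I\|_F^2+o(1).\tag{S.10}$$
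A posterior sample has the same joint law with the data as the true parameter. So $\mathbf H$ may be evaluated at the truth, where $\mathbf A\mathbf Y=\mathbf Z$.

In the coordinate $\mathbf x$, the prior and $\mathbf R$ contribute exactly $1+\gamma$ to $\mathbf H$, and $\mathbf R'$ contributes $O(\sqrt\varepsilon)$. We estimate the likelihood part under profile (I), in the norm $(d^{-1}E\|\cdot\|_F^2)^{1/2}$.

The first term of (S.6) is $2b^2\theta+O(\theta\beta^3)$. The second acts on row $i$ of $\mathbf D$ through $2b^2\mathbf A^{-1}\mathbf B_i\mathbf A^{-1}$, where
$$\mathbf B_i=p^{-1}\sum_kV''(z_{ik})\mathbf z_k\mathbf z_k^{\mathrm T},\qquad E\|\mathbf B_i-(n/p)I_\rho\mathbf I\|_F^2\le Cn+C(n/p)^2.$$
Here $\mathbf z_k$ is column $k$ of $\mathbf Z$, and the bound follows entry by entry from independence and (A1). Hence (S.6) equals $\lambda+O(\beta^2\sqrt\theta+\beta^3\theta)+o(1)$.

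Passing from $\mathbf X$ to $\mathbf J$ produces two further errors. The first derivative of $\psi^{-1}$ contributes $O(\beta^3(1+\theta))$. The second derivative is paired with the gradient of $2\Lambda/p$, which is the symmetric part of
$$\mathbf G=\frac{2b}p\,(V'(\mathbf Z)\mathbf Z^{\mathrm T}-n\mathbf I)\mathbf A^{-1},$$
with $V'$ applied entrywise. Since $EV'(z)=0$ and $EzV'(z)=1$, we have $E\|\mathbf G\|_F^2\le C\beta^2n$.

By Duhamel's formula, this contribution is an integral, of total weight $O(\beta)$, of maps $\mathbf D\mapsto\mathbf U_1\mathbf G\mathbf U_2\mathbf D\mathbf U_3$ and their transposed versions, with unitary $\mathbf U_i$. Each has Frobenius norm at most $\sqrt p\|\mathbf G\|_F$. So the contribution is $O(\beta^2\sqrt\theta)$.

For small $\varepsilon_0$, (S.10) therefore gives
$$d^{-1}E\|\mathbf C-h^{-1}\mathbf I\|_F^2\le\Delta^2h^{-4}+o(1),\qquad\Delta=C\beta(1+\lambda),\tag{S.11}$$
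where $C$ depends only on $g_0$ and $\rho$. Under profile (II), (S.6) gives the same bound with a constant $\Delta$ independent of $\gamma$ and of $(\theta,\varepsilon)\in\mathcal P$. The errors are uniform for $\gamma$ in compact sets.

Put $v_p=d^{-1}E\operatorname{tr}\mathbf C$, so that $v_p\to\bar m_J$. By Lemma S.1(i),
$$\partial_\gamma(v_p^{-1}-1-\gamma)=v_p^{-2}d^{-1}E\|\mathbf C-v_p\mathbf I\|_F^2.\tag{S.12}$$
Thus $\Phi$ is nondecreasing. It is nonnegative because $\bar m_J\le1/(1+\gamma)$. It is bounded because (S.11) gives $|\bar m_J-h^{-1}|\le\Delta h^{-2}$, which controls large $\gamma$.

Let $v$ denote the posterior variance in the scalar problem at strength $s+t$. Then $\Psi_t'=Ev^2/e_\pi(s+t)^2-1\ge0$. Also $\Psi_t\ge t$. So $\Psi_t\circ\Phi$ is continuous, bounded and nondecreasing, and its iterates from 0 converge to a fixed point. At every fixed point,
$$e_\pi(s+t)=\bar m_J=\frac1{1+s+\gamma}.\tag{S.13}$$

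Under profile (I), (S.11) gives $\Phi=\lambda+O(\beta(1+\lambda))$. Integrating (S.12) and passing to the limit shows that $\Phi$ is locally Lipschitz, with
$$\Phi'\le C\beta^2(1+\Phi)^2\bar m_J^2.$$
On the other hand, $Ev^2\le\min\{E\xi^4,3/(s+t)^2\}\le C_\pi/(1+s)^2$. Near any fixed point, the product of the two derivatives is therefore at most $CC_\pi\beta^2$. We choose $\beta_0$ to make this less than 1. The choice does not involve $\alpha$.

Under profile (II), the case $\theta=0$ is trivial because $\Phi=0$. For $\theta>0$, log-concavity gives $\mathbf C\le(1+\gamma+c\theta)^{-1}$ on regular data, and $v\le1/s$. Hence
$$\Phi'\le\frac1{(1+\gamma+c\theta)\bar m_J}-1,\qquad\Psi_t'\le\frac1{s\,e_\pi(s+t)}-1.$$
By (S.13), the product of these continuous bounds at a fixed point is
$$\frac{s-c\theta}{1+\gamma+c\theta}\cdot\frac{1+\gamma}s<1.$$

In both cases, $\Psi_t(\Phi(\gamma))-\gamma$ is strictly decreasing near each of its zeros, so it has only one. Continuity of the solution follows from uniqueness and local boundedness. Monotonicity holds because $\Phi$ increases with $\theta$ and $\varepsilon$, and $\Psi_t$ increases with $t$. □

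*Proof of Theorem 2.* Give the original model the observation $\mathbf R'$, and also $t\xi_{ij}+\sqrt t\,N_{ij}$ for $i<j$, with independent standard normal noise. The latter, divided by $\sqrt p$, has limit $tj+\sqrt t\,w''$, where $w''\in\mathcal B^\circ$.

Call an element of $H$ *available* if it is in the closure of the limits of programs in these data. By a diagonal argument, an available element is the limit of a sequence of statistics.

Suppose that a message $r$ of strength $\gamma$ is available. Let $\mathcal N$ be the closure of the outputs of type $(1,1)$ of restricted programs in $(y,r,r')$, with multiples of $P_1$ removed. By Lemma S.5, $\mathcal N=\mathbb Rr+\mathcal G$, where $\mathcal G=\mathcal N\cap(\mathbb Rj\oplus\Gamma)$. By Lemmas S.7(i) and S.2, $\mathcal G$ has strength $s=\Phi(\gamma)$. Hence some $u=sj+\sqrt s\,N$ is available, with $N\in\Gamma$ a symmetric unit vector.

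Let $\mathcal L$ be the space of centred entrywise functions of $u$ and $tj+\sqrt t\,w''$. Then $\operatorname{dist}^2(j,\mathcal L)=e_\pi(s+t)$. As in (S.4), $\mathcal L=\mathbb Ru+(\mathcal L\cap\mathcal B^\circ)$. By Lemma S.2, a message of strength $\Psi_t(s)$ is available.

Starting from $r=0$, we thus obtain messages whose strengths increase to the solution in Lemma S.8. From now on, $(s,\gamma)$ denotes this solution, as a function of $(\theta,\varepsilon,t)$.

Let $i(s)=\frac12\int_0^se_\pi$ be the scalar mutual information, and define
$$\Pi(\theta,\varepsilon,t)=i(s+t)+\bar I(\theta,\varepsilon,\gamma)-\tfrac12\log(1+s+\gamma).$$
The partial derivatives of the right side in $s$ and $\gamma$ are jointly continuous, and vanish at the solution by (S.7) and (S.13). The solution is continuous and monotone. So, in a telescoping sum along any one of the three parameters, the changes in $(s,\gamma)$ contribute a total that tends to 0 with the mesh. We use this three times.

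First, split the $n$ observations into batches and apply Lemma S.7(ii) to each, with messages computed from the preceding batches. Since $\Pi(0,0,0)=0$, refining the batches gives
$$\limsup2p^{-2}I(\mathbf J;\mathbf Y)\le\Pi(\alpha,0,0).\tag{S.14}$$

Second, fix $\varepsilon\in(0,\varepsilon_0]$. Let $a_p(t)$ be the Bayes risk for $\mathbf J$ given all three observations. The construction above gives $\limsup a_p(t)\le e_\pi(s+t)$. Since $a_p\le1$,
$$\limsup\frac12\int_0^Ta_p(t)\,dt\le\Pi(\alpha,\varepsilon,T)-\Pi(\alpha,\varepsilon,0).\tag{S.15}$$

Third, by (S.7),
$$\Pi(\alpha,\varepsilon,0)-\Pi(\alpha,0,0)=\frac12\int_0^\varepsilon\bar m_F\big(\alpha,\sigma,\gamma(\alpha,\sigma,0)\big)\,d\sigma.\tag{S.16}$$

Let $b_p(\sigma)$ be the Bayes risk for $F(\mathbf J)$ given $\mathbf Y$ and $\mathbf R'$ at strength $\sigma$. All three observations together carry at least the information of the entrywise observation alone. By Lemma S.1(i),
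$$(1-p^{-1})\,i(T)\le2p^{-2}I(\mathbf J;\mathbf Y)+\frac12\int_0^\varepsilon b_p(\sigma)\,d\sigma+\frac12\int_0^Ta_p(t)\,dt.$$
Using $b_p(\sigma)\le b_p(0)$, (S.14) and (S.15), we obtain
$$\frac\varepsilon2\liminf b_p(0)\ge\Pi(\alpha,\varepsilon,0)-\Pi(\alpha,0,0)-\{\Pi(\alpha,\varepsilon,T)-i(T)\}.$$

At $t=T$, Lemma S.8 shows that $s$ is bounded and $\gamma\ge T$. By (S.7) and $e_\pi(T)\le1/T$, the term in braces is at most $C/T$. Let $T\to\infty$, use (S.16), and then let $\varepsilon\to0$. This gives
$$\liminf b_p(0)\ge\bar m_F\big(\alpha,0,\gamma(\alpha,0,0)\big).$$

At $\varepsilon=t=0$, the messages are limits of programs in $\mathbf Y$ alone. By Lemma S.7(i), the right side is therefore a limit of risks of such programs, and by Theorem 1 it is at least $\mathcal R_F$. Since programs are estimators, Theorem 1 also gives $\limsup b_p(0)\le\mathcal R_F$. Hence $b_p(0)\to\mathcal R_F$. □
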